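# Bounded Graphical Models with Linear Nodewise Regressions Exist Exactly on Chordal Graphs and Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

Nodewise regression reads a graph off the linear regressions of each variable on the others. This is exact for Gaussian data, and it has recently been adopted, with covariate-dependent coefficients, as a model for bounded data. We determine the graphs on which such a model can be correctly specified. A connected graph is both the regression graph and the conditional independence graph of a bounded distribution with bounded log-density and linear node-conditional means if and only if it is chordal or a cycle. If interactions are pairwise, only trees and cycles remain. On every other connected graph, a pairwise model with bounded positive potentials and linear means must be Gaussian. The obstruction is stable: for bounded pairwise models with more strong edges than nodes, we obtain a lower bound on the misspecification error that no choice of coefficient functions can overcome.

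## 1 Introduction

An undirected graph $G$ on $V=\{1,\dots,p\}$ describes a random vector $x$ by omitting the edge $jk$ when $x_j$ and $x_k$ are independent given the other coordinates. For a Gaussian vector, the conditional mean of each coordinate is linear in the others, and its nonzero coefficients mark exactly the edges of $G$. Neighborhood selection rests on these two facts (Meinshausen and Bühlmann, 2006).

Lin, Zhang and Michailidis (2025), henceforth LZM, let the coefficients depend on a covariate $z$:

$$x_j=\sum_{k\ne j}\beta_{jk}(z)\,x_k+\varepsilon_j,\qquad j\in V. \tag{1}$$

They introduce (1) as a pairwise interaction model that need not be Gaussian, fit the coefficients by neural networks, and interpret their support as the graph. Their theory takes (1) as the data generating process and assumes $x\in[-1,1]^p$.

Boundedness excludes the Gaussian distribution, which is the example that justifies this interpretation. It is therefore natural to ask: *for which graphs does a bounded distribution with both Gaussian properties exist at all?* This paper answers that question.

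### 1.1 Related Work

**Node-conditional specifications.** Besag (1974) and Yang et al. (2015) characterize compatible conditional distributions within exponential families. Wermuth and Marchetti (2017) study linear relations in symmetric Ising models, and show that constant regression coefficients fail at a node with more than two neighbors. These results fix a parametric form, whereas we prescribe only the conditional means.

**Partial correlations.** Zeros of an inverse covariance matrix need not express conditional independence, even for elliptical distributions, whose regressions are linear (Baba et al., 2004). Loh and Wainwright (2013) restore the correspondence for discrete variables by triangulating the graph and adding higher-order features. Morrison et al. (2022) obtain an approximate correspondence for transformed Gaussians. Neither approach makes the regressions of the original variables linear.

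**Linear regressions in probability.** Fields with linear conditional means are called harnesses (Hammersley, 1967; Williams, 1973). Bryc (2001) constructs bounded Markov examples on $\mathbb Z$, and Szabłowski (2013) treats examples built from general orthogonal polynomials. Our models on cycles use kernels of their type. Matysiak and Szabłowski (2005) observe that the third moment vanishes in a stationary setting; Lemma 2 extends this to all odd moments of periodic chains. Characterizations of normality through regression are classical for independent samples (Kagan et al., 1973).

We know of no earlier classification of the finite graphs that carry such models without a parametric assumption.

### 1.2 Our Contributions

- We classify the graphs of bounded models (Theorem 1). The existence part constructs a density for every chordal graph, with any sufficiently small symmetric coefficients.
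- We classify the graphs of non-Gaussian pairwise models with bounded potentials, allowing unbounded variables (Theorem 2).
- We bound the misspecification error from below, with a constant independent of $p$ and of the lengths of cycles (Theorem 3).

## 2 The Nodewise Regression Model and Its Two Graphs

We read (1) as a statement about conditional means: $\mathbb E[\varepsilon_j\mid x_{-j},z]=0$. The errors may otherwise depend on $x_{-j}$ in any way, and we also allow intercepts. Since the requirement concerns each value of $z$ separately, we fix $z$ and suppress it.

Let $\mu_1,\dots,\mu_p$ be probability measures on $\mathbb R$ with all moments finite, none of them a point mass. Let $\mathbb P$ have a positive bounded density $f$ with respect to $\mu=\bigotimes_j\mu_j$. Discrete and continuous variables are both covered. The covariance matrix is nonsingular, and we denote its inverse by $\Theta$. The best affine predictor of $x_j$ from $x_{-j}$ has coefficients $\beta_{jk}=-\Theta_{jk}/\Theta_{jj}$.

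The *regression graph* $G_\beta$ joins $j$ and $k$ when $\beta_{jk}\neq0$. The *conditional independence graph* $G_{\rm ci}$ joins them unless $x_j$ and $x_k$ are independent given the rest.

**Definition 1.** $\mathbb P$ is *linear* if every $\mathbb E[x_j\mid x_{-j}]$ is affine. It *realizes* $G$ if it is linear and $G_\beta=G_{\rm ci}=G$.

A linear distribution always has $G_\beta\subseteq G_{\rm ci}$, because conditional independence removes $x_k$ from the conditional mean of $x_j$.

## 3 Theoretical Results

### 3.1 Preliminaries and A Road Map

**Definitions.** A graph is *chordal* if it has no induced cycle of length at least four. The misspecification at node $j$ is

$$\Delta_j=\min_{\ell\ \text{affine}}\ \mathbb E\big(\mathbb E[x_j\mid x_{-j}]-\ell(x_{-j})\big)^2 .$$

For $\underline\beta>0$, the *strong graph* joins $j$ and $k$ when $\max(|\beta_{jk}|,|\beta_{kj}|)\ge\underline\beta$.

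**Assumptions.** Each result states which of the following it uses.

**Assumption 1 (Bounded model).** Each $\mu_j$ is supported in $[-1,1]$, and $\log f$ is bounded.

This covers positive continuous densities on the cube, and distributions with full support on a finite grid.

**Assumption 2 (Pairwise model).** $f\propto\prod_{j<k}\varphi_{jk}(x_j,x_k)$, where the potentials are positive and bounded above.

This covers Gaussians with strictly diagonally dominant precision matrices, and their strictly increasing coordinatewise transformations of polynomial growth. Every pair is allowed to interact, and we write $\varphi_{kj}(y,x)=\varphi_{jk}(x,y)$.

**Assumption 3 (Width $M$).** Assumptions 1 and 2 hold, and for every $j$ we have $\operatorname{Var}(\mu_j)\ge1/M$ and $\sum_{k\neq j}\sup|\log\varphi_{jk}|\le M$.

**Road map.** Linearity is a local identity among potentials. It therefore survives when a cycle is unrolled into an infinite periodic chain (Lemma 1). In such a chain, every bounded variable must be symmetric, so its mean is the midpoint of its range (Lemma 2). A neighbor outside the cycle would move the means without moving the ranges, which is a contradiction. For unbounded pairwise models, the extra neighbor instead forces Gaussian moments (Lemma 3).

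For existence, we build polynomial densities with linear regressions (Lemma 4). We express them as mixtures of products over cliques, and then encode the mixing labels in the variables without changing any conditional mean.

### 3.2 Main Results

**Theorem 1.** *A graph $G$ is realized by a distribution satisfying Assumption 1 if and only if every connected component of $G$ is chordal or a cycle.*

*In that case the distribution can be chosen with mean zero and a Lebesgue density bounded away from zero and infinity on $[-1,1]^p$. Moreover, there is $\beta_0(p)>0$ such that every symmetric coefficient array with chordal support and $\max|\beta_{jk}|\le\beta_0(p)$ occurs in such a realization.*

**Remark 1.** There are finitely many graphs on $V$, so Theorem 1 also settles the covariate-dependent problem. A measurable map $z\mapsto G(z)$ comes from a correctly specified model (1) under Assumption 1 exactly when almost every $G(z)$ has the stated form.

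Pairwise interactions are much more restrictive. The next result does not assume that $G_\beta=G_{\rm ci}$.

**Theorem 2.** *Let $\mathbb P$ be linear and satisfy Assumption 2. If a component $C$ of $G_\beta$ is neither a tree nor a cycle, then $x_C$ is Gaussian and independent of the remaining variables.*

*Conversely, every graph whose components are trees or cycles is realized by a distribution satisfying Assumptions 1 and 2.*

In particular, a linear model satisfying both assumptions has at most $p$ edges. The same restriction holds for models that are only nearly linear.

**Theorem 3.** *For all $M,\underline\beta>0$ there is $c_0=c_0(M,\underline\beta)>0$ with the following property. Under Assumption 3, for any $p$, every component of the strong graph induced on $\{j:\Delta_j<c_0\}$ is a tree or a cycle.*

To restore the covariate, let

$$\mathcal R(\gamma)=\frac1p\sum_j\mathbb E\Big(x_j-\sum_{k\ne j}\gamma_{jk}(z)x_k\Big)^2$$

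be the squared error risk used by LZM. Let $\mathcal R_{\rm Bayes}$ be the risk of the true conditional means.

**Corollary 1.** *Suppose that the law of $x$ given $z$ has width $M$ for almost every $z$. Let its strong graph have $e(z)$ edges and maximum degree $D(z)$. Then, with $0/0=0$, all measurable coefficient functions $\gamma$ satisfy*

$$\mathcal R(\gamma)-\mathcal R_{\rm Bayes}\ \ge\ c_0\,\mathbb E_z\!\left[\frac{(e(z)-p)_+}{p\,D(z)}\right].$$

**Remark 2.** This gap is unaffected by the sample size or the size of the network. It does not contradict the risk bounds of LZM, which can be read as statements about the best linear predictor. Our results concern when that predictor is the conditional mean and describes the graph.

## 4 Examples

**Banded graphs.** Simulation setting G1 of LZM switches among three graphs on 50 nodes. They join $j$ and $k$ when $|j-k|$ lies in $\{1,2\}$, $\{2,3\}$ or $\{1,3\}$, respectively. The first is chordal, while the other two contain induced four-cycles. Thus only the first has a realization under Assumption 1, and none has one that is also pairwise. Each has at least 95 edges and maximum degree four. For models of width $M$ with these strong graphs, Corollary 1 gives a gap of at least $0.225\,c_0$.

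**Bounded potentials are needed in Theorem 2.** On $\mathbb Z^p$, with $p\ge4$, take

$$\mathbb P(x)\propto\exp\Big\{-\sum_jx_j^2-\Big(\sum_jx_j\Big)^2\Big\}.$$

The conditional law of $x_j$ is symmetric about $-\frac12\sum_{k\ne j}x_k$. This is a non-Gaussian linear pairwise model on the complete graph. Its potentials $e^{-2x_jx_k}$ are unbounded.

## 5 Discussion

For bounded data, whether the nodewise model can be exact is decided by the graph. On a grid, for example, every distribution satisfying Assumption 1 with that conditional independence graph has either a nonlinear conditional mean or a different regression graph.

The constants $\beta_0$ and $c_0$ are not explicit and may be very small. The results are therefore compatible with the good empirical performance that LZM report. Our chordal densities are piecewise polynomial on Borel pieces, and we have not determined whether smooth ones exist. We have also not treated supports that are not products, or unbounded models with higher-order interactions.

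## A Technical Appendix

### A.1 Standard Facts and Two Useful Lemmas

We use the following results.

- **Jentzsch's theorem** (Schaefer, 1974, V.6). On $L^2$ of a probability measure, an integral operator with a bounded, strictly positive kernel has positive spectral radius. This radius is an eigenvalue with a strictly positive eigenfunction.
- **Mixing** (Tierney, 1994, Theorem 1). A stationary Markov chain with a strictly positive transition density relative to its invariant law converges in total variation from almost every starting point. Hence its strong mixing coefficients $\omega_n$ tend to zero.
- **Davydov's inequality** (1968). Functions $F,H$ of a past and a future separated by $n$ steps satisfy $|\operatorname{Cov}(F,H)|\le C\omega_n^{1/2}\|F\|_4\|H\|_4$, with $C$ universal.
- **Lyapunov's theorem** (see Dvoretzky et al., 1951). Given finitely many integrable functions on an atomless probability space, there is a partition into $n$ measurable sets, each carrying a fraction $1/n$ of every integral.

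A function is *free of* a variable if it does not depend on it. The device of unrolling a cycle comes from the analysis of belief propagation (Weiss, 2000).

**Lemma 1 (Unrolling).** *Let $\nu_i$, $i\in\mathbb Z$, be nondegenerate probability measures with all moments finite. Let $\psi_i(x,y)$ be positive bounded kernels, and suppose both sequences have period $L$. There is a strongly mixing Markov chain $(X_i)_{i\in\mathbb Z}$, invariant under the shift by $L$, such that:*

1. *each finite block has a positive bounded density relative to the product of the $\nu_i$;*
2. *given all other variables, $X_i$ has law proportional to $\psi_{i-1}(X_{i-1},x)\psi_i(x,X_{i+1})\nu_i(dx)$.*

*If $|\log\psi_i|\le M$, the marginal and transition densities lie in $[e^{-4M},e^{4M}]$, and $\omega_n\le(1-e^{-4M})^n$.*

*Proof.* Put $T_ig(x)=\int\psi_i(x,y)g(y)\,\nu_{i+1}(dy)$. By Jentzsch's theorem, $T_0\cdots T_{L-1}$ and its adjoint have positive eigenfunctions $r_0,l_0$ for a common eigenvalue $\lambda^L$, with $\lambda>0$. They are bounded because the kernel is. The relations $T_ir_{i+1}=\lambda r_i$ and $T_i^*l_i=\lambda l_{i+1}$ extend them to periodic sequences. Normalize so that $\int l_0r_0\,d\nu_0=1$. The densities

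$$l_m(x_m)\,r_n(x_n)\prod_{i=m}^{n-1}\lambda^{-1}\psi_i(x_i,x_{i+1})$$

are consistent, and define a periodic Markov chain with properties 1 and 2. The stationary chain $(X_{nL})$ has a positive transition density, so it is mixing. By the Markov property, so is $(X_i)$.

If $|\log\psi_i|\le M$, then $\log l_i$ and $\log r_i$ have oscillation at most $2M$. The logarithms of the marginal and transition densities therefore have oscillation at most $4M$. This gives the density bounds, and Doeblin's coupling gives the mixing rate. ∎

**Lemma 2 (Symmetry).** *Suppose that the chain of Lemma 1 satisfies*

$$\mathbb E[a_{i-1}X_{i-1}+d_iX_i+a_iX_{i+1}\mid X_j,\ j\ne i]=h_i$$

*for $L$-periodic constants with $a_i\ne0$. Then all odd central moments of every $X_i$ vanish. If the $\nu_i$ have compact support, and $c_i$ is the midpoint of the smallest interval containing that support, then*

$$h_i=a_{i-1}c_{i-1}+d_ic_i+a_ic_{i+1}.$$

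*Proof.* Center the variables and put $e_i=a_{i-1}X_{i-1}+d_iX_i+a_iX_{i+1}$. Then $e_i$ is orthogonal to every square integrable function free of $X_i$. Let $\mathcal U$ be the two-dimensional space of complex sequences satisfying $a_{i-1}u_{i-1}+d_iu_i+a_iu_{i+1}=0$. For $u\in\mathcal U$, define

$$W_m(u)=a_m(u_mX_{m+1}-u_{m+1}X_m).$$

The recursion gives $W_m(u)-W_{m-1}(u)=u_me_m$.

For $m_1<\dots<m_k$, consider the multilinear form

$$\tau(u^1,\dots,u^k)=\mathbb E\prod_{s=1}^kW_{m_s}(u^s).$$

It does not depend on the indices. Indeed, suppose one index moves from $m-1$ to $m$ and both tuples are strictly increasing. The other factors are then free of $X_m$, so the change has mean zero. Such moves and their reverses connect all increasing tuples.

Periodicity now shows that $\tau$ is invariant under $S^{\otimes k}$, where $(Su)_i=u_{i+L}$. The Wronskian $a_m(u_mv_{m+1}-u_{m+1}v_m)$ of two solutions is constant in $m$, so $\det S=1$. The sequence $\mathbb E[X_0X_i]$, $i\ge0$, extends to a nonzero element of $\mathcal U$, and it tends to zero by mixing. Hence $S$ has eigenvalues $\rho,\rho^{-1}$ with $|\rho|<1$. For odd $k$, none of the eigenvalues $\rho^{k-2s}$ of $S^{\otimes k}$ equals one. Therefore $\tau=0$.

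Choose $u\in\mathcal U$ with $u_0=0$ and $u_1=-1/a_0$, and set

$$Z_m=W_m(u)=X_0+\sum_{i=1}^mu_ie_i .$$

The variable $Z_m$ involves only $X_m$ and $X_{m+1}$. We may therefore replace $Z_1,Z_2,\dots,Z_k$ by $X_0$, in this order, to obtain

$$\mathbb E[H Z_1\cdots Z_k]=\mathbb E[HX_0^k] \tag{2}$$

for every $H$ that has all moments and is free of $X_1,X_2,\dots$. Taking $H=1$ gives $\mathbb EX_0^k=\tau(u,\dots,u)=0$ for odd $k$. The same argument applies at every site.

A bounded variable with vanishing odd central moments is symmetric about its mean. The uncentered $X_i$ has the same support as $\nu_i$, so its mean is $c_i$. Taking expectations in the hypothesis completes the proof. ∎

### A.2 Proof of Theorem 1: Necessity

Let $\mathbb P$ realize $G$ under Assumption 1, and suppose that a component is neither chordal nor a cycle. It contains an induced cycle $C=(v_0,\dots,v_{L-1})$ with $L\ge4$, and a vertex $w\notin C$ adjacent to it, say to $v_0$.

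The density is almost everywhere a product of clique potentials with bounded logarithms. To see this, expand $\log f$ in its Hoeffding (ANOVA) decomposition under $\mu$. Conditional independence of $x_j$ and $x_k$ removes every term that involves both.

A clique meets $C$ in at most an edge. Fixing $x_{V\setminus C}=\xi$ therefore turns $f$ into a product of positive bounded kernels $\psi_i(x_{v_i},x_{v_{i+1}})$. Apply Lemma 1 to these kernels, with $\nu_i=\mu_{v_i}$ and indices read modulo $L$. The chain has the same one-site conditional laws as the cycle. By linearity and Fubini's theorem, for almost every $\xi$ it satisfies Lemma 2 with

$$a_i=\Theta_{v_iv_{i+1}}\ne0,\qquad d_i=\Theta_{v_iv_i},\qquad h_i=(\Theta\,\mathbb Ex)_{v_i}-\sum_{k\notin C}\Theta_{v_ik}\xi_k .$$

The numbers $a_i,d_i,c_i$ do not depend on $\xi$, so $h_0$ is almost everywhere constant. This is impossible, since $\Theta_{v_0w}\ne0$ and the coordinates of $\xi$ are independent and nondegenerate under $\mu$. ∎

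### A.3 Proof of Theorem 1: Existence

Taking products reduces the problem to connected graphs. For a single vertex, use the uniform law.

**Cycles.** Let $\nu$ be uniform on $[-1,1]$, with orthonormal Legendre polynomials $P_n$. They satisfy $|P_n|\le\sqrt{2n+1}$ and a recursion $xP_n=b_nP_{n+1}+b_{n-1}P_{n-1}$. Put $K_\rho(x,y)=\sum_n\rho^nP_n(x)P_n(y)$. For $\rho=1/5$ we have $|K_\rho-1|\le7/8$. Orthogonality gives $\int K_\rho(s,x)K_\rho(x,t)\,\nu(dx)=K_{\rho^2}(s,t)$, and

$$\begin{aligned}\int xK_\rho(s,x)K_\rho(x,t)\,\nu(dx)&=\sum_nb_n\rho^{2n+1}\{P_n(s)P_{n+1}(t)+P_{n+1}(s)P_n(t)\}\\&=\frac{\rho}{1+\rho^2}(s+t)K_{\rho^2}(s,t).\end{aligned}$$

Placing $K_\rho$ on every edge of a cycle therefore realizes it with pairwise potentials. The mean is zero by symmetry.

**Chordal graphs.** Let $G$ be connected and chordal. Let $\Omega$ range over positive definite matrices whose off-diagonal entries vanish outside $G$. For all such $\Omega$ near the identity, we construct a distribution that factorizes over the cliques of $G$ and satisfies $\mathbb E[(\Omega x)_k\mid x_{-k}]=0$ for every $k$.

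*Step 1: polynomial solutions.* Choose a probability measure $\nu$ on an interval $[-R,R]$ whose density is bounded away from zero and infinity, and whose first $2^p$ moments are standard normal. For example, truncate the normal density at $\pm R$ and add a polynomial of degree at most $2^p$ on $[-1,1]$ that restores the lost mass and moments. This correction tends to zero as $R\to\infty$. From here on, $P_a$ denotes the orthonormal polynomials of $\nu$.

For $D\subseteq V$, let $E_D$ integrate out $x_D$ against $\nu^{\otimes D}$. Let $\Gamma_D$ be conditional expectation given $x_{V\setminus D}$ under $N(0,\Omega^{-1})$. This operator maps polynomials to polynomials without raising total degree, and depends continuously on $\Omega$. It maps a polynomial in $x_D$ to a polynomial in the neighbors of $D$.

For $A\subseteq V$, let $\mathcal S_A$ be the space of polynomials $g$ in $x_V$ such that

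$$E_D[x_j^a\,g]=\Gamma_D[x_j^a]\;E_Dg\qquad(j\in D\subseteq A,\ \ 0\le a\le2^{|D|-1}). \tag{3}$$

Clearly $\mathcal S_A\subseteq\mathcal S_{A'}$ when $A'\subseteq A$. Taking $D=\{k\}$ and $a=1$ gives

$$E_k[(\Omega x)_k\,g]=0\qquad(g\in\mathcal S_A,\ k\in A). \tag{4}$$

The required projection onto $\mathcal S_A$ is constructed in Lemma 4 of Section A.6. It is a linear map $Q_A$ with the following properties.

- It maps polynomials into $\mathcal S_A$ and fixes $\mathcal S_A$.
- It commutes with multiplication by polynomials free of $x_A$.
- For a fixed polynomial $g$ in $x_A$, the polynomial $Q_Ag$ involves only $A$ and its neighbors. Its degree is bounded independently of $\Omega$, and its coefficients are continuous in $\Omega$.
- At $\Omega=I$, we have $Q_A1=1$.

*Step 2: the elimination tree.* A chordal graph has an ordering in which the later neighbors $S_v$ of each vertex $v$ form a clique (Lauritzen, 1996). Put $K_v=S_v\cup\{v\}$. Since $G$ is connected, $S_v$ is nonempty except at the last vertex, which we call the root. Let the parent $\pi(v)$ be the earliest element of $S_v$. Then $S_v\subseteq K_{\pi(v)}$.

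Let $A_v$ consist of $v$ and its descendants. Iterating the last inclusion gives three facts:

- $S_v$ consists of ancestors of $v$;
- every neighbor of a vertex in $A_v$ lies in $A_v\cup S_v$;
- $T_k=\{v:k\in K_v\}$ is a subtree whose top vertex is $k$.

*Step 3: labeled potentials.* Give the root a single label and the polynomial $g_{\rm root}=Q_V1$. Define the other vertices' polynomials from the top down, using parameters $t_v>0$ to be fixed shortly.

At $v$, let $n_v\ge1$ bound the degrees of all polynomials assigned to its ancestors, for all $\Omega$ and all parameter values. List as $\zeta_1,\dots,\zeta_m$ the nonconstant products $\prod_{j\in A_v}P_{a_j}(x_j)$ of total degree at most $n_v$. For each label $o=(h,\sigma)\in\{1,\dots,m\}\times\{\pm1\}$, define

$$g_v^o=Q_{A_v}(1+\sigma t_v\zeta_h),\qquad \Lambda_v^og=E_{A_v}\big[(1+\sigma m t_v^{-1}\zeta_h)\,g\big].$$

If $g\in\mathcal S_{A_v}$ has degree at most $n_v$, averaging uniformly over labels gives

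$$\operatorname{avg}_o\ g_v^o\,\Lambda_v^og=Q_{A_v}\Big(E_{A_v}g+\sum_h\zeta_hE_{A_v}[\zeta_hg]\Big)=Q_{A_v}g=g. \tag{5}$$

Given a label $o_v$ at every vertex, put

$$\phi_v=\Big(\prod_{c:\ \pi(c)=v}\Lambda_c^{o_c}\Big)g_v^{o_v}.$$

The operators commute because they act on disjoint sets of variables. The result is a polynomial in $x_{K_v}$, depending only on the labels of $v$ and its children.

At $\Omega=I$, the root potential equals one. Every other potential equals one plus $t_v$ times a polynomial that depends on the parameters only through those of the children of $v$. Choose the $t_v$ from the leaves upward so that $|\phi_v-1|\le1/4$ on $[-R,R]^p$ for all labels. By continuity, $|\phi_v-1|\le1/2$ for all $\Omega$ near $I$.

*Step 4: averaging the labels.* Let $T$ be a subtree with top vertex $k$. Let $\partial T$ be the vertices outside $T$ whose parents lie in $T$. We claim that

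$$\operatorname{avg}_{(o_v)_{v\in T\setminus\{k\}}}\ \prod_{v\in T}\phi_v=\Big(\prod_{c\in\partial T}\Lambda_c^{o_c}\Big)g_k^{o_k}. \tag{6}$$

For $T=\{k\}$, this is the definition of $\phi_k$. To adjoin $c\in\partial T$, set

$$g=\Big(\prod_{c'\in\partial T\setminus\{c\}}\Lambda_{c'}^{o_{c'}}\Big)g_k^{o_k}.$$

We have $g_k^{o_k}\in\mathcal S_{A_k}\subseteq\mathcal S_{A_c}$. Each operator $\Lambda_{c'}$ acts on variables that neither belong to nor neighbor $A_c$, so it preserves the identities (3) for $A_c$. Hence $g\in\mathcal S_{A_c}$, and its degree is at most $n_c$. Since $\Lambda_c^{o_c}g$ is free of $x_{A_c}$, equation (5) gives

$$\operatorname{avg}_{o_c}\ \phi_c\,\Lambda_c^{o_c}g=\Big(\prod_{d:\ \pi(d)=c}\Lambda_d^{o_d}\Big)g .$$

This proves (6) by induction.

Now take $T=T_k$. For $c\in\partial T_k$ we have $k\notin A_c\cup S_c$, so $k$ has no neighbor in $A_c$. Thus $\Lambda_c^{o_c}$ commutes with $E_k$ and with multiplication by $(\Omega x)_k$. By (4) and (6), for all values of the labels that are not averaged,

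$$\operatorname{avg}_{(o_v:\ k\in S_v)}\ E_k\Big[(\Omega x)_k\prod_{v\in T_k}\phi_v\Big]=0. \tag{7}$$

*Step 5: encoding the labels.* We combine purification (Dvoretzky et al., 1951) with the modular sums used in jointly controlled lotteries (Aumann and Maschler, 1995).

Identify the labels at each nonroot vertex $v$ with a cyclic group $O_v$. By Lyapunov's theorem, there are Borel maps

$$\chi_k=(\chi_k^v)_{v:\,k\in S_v}:\ [-R,R]\to\prod_{v:\,k\in S_v}O_v$$

whose level sets share equally the $\nu$-integral of every polynomial up to a prescribed degree. Take that degree to bound all the integrands in (7). Define

$$o_v(x)=\sum_{j\in S_v}\chi_j^v(x_j),\qquad f(x)\propto\prod_v\phi_v\big(x_{K_v};o(x)\big).$$

The factor indexed by $v$ depends only on $x_{K_v}$, because $S_v\subseteq K_v$ and $S_c\subseteq K_v$ for every child $c$. Hence $f\,\nu^{\otimes p}$ factorizes over the cliques of $G$, and $\log f$ is bounded.

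Fix $x_{-k}$. Only the factors in $T_k$ involve $x_k$. As $\chi_k$ runs through its values, the vector $(o_v)_{v:\,k\in S_v}$ runs through all its values exactly once, while the other labels stay fixed. Split the integral in $x_k$ over the level sets of $\chi_k$. By the choice of $\chi_k$, the integral of $(\Omega x)_k\prod_{v\in T_k}\phi_v(x_{K_v};o(x))$ equals the left side of (7). Therefore $\mathbb E[(\Omega x)_k\mid x_{-k}]=0$.

Finally, take $\Omega=I-\beta$, where $\beta$ is small, symmetric, and has support $G$. The distribution is linear with coefficients $\beta$, and $\Omega\,\mathbb Ex=0$ gives mean zero. Moreover $G=G_\beta\subseteq G_{\rm ci}\subseteq G$. Dividing all coordinates by $R$ preserves these properties. There are finitely many graphs on at most $p$ vertices, so a single $\beta_0(p)$ serves for all of them. ∎

### A.4 Proof of Theorem 2

The constructions in Section A.3 are pairwise on trees and cycles, which proves the converse statement. For the direct statement we keep track of errors, so that the argument also applies to Theorem 3.

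**Unrolling a cycle with an extra edge.** A connected graph that is neither a tree nor a cycle contains a cycle $v_0,\dots,v_{L-1}$ and an edge $v_0w$ that is not one of its edges. The vertex $w$ may lie on the cycle. Fix such a configuration in $G_\beta$.

We distinguish $L+1$ *roles*, each consisting of a vertex and its *active* neighbors:

- $v_i$ with $\{v_{i-1},v_{i+1}\}$, for $1\le i<L$;
- $v_0$ with $\{v_{L-1},v_1,w\}$;
- $w$ with $\{v_0\}$.

Let $\eta_j=\mathbb E[(\Theta(x-\mathbb Ex))_j\mid x_{-j}]$, computed pointwise from the potentials. Then $\mathbb E\eta_j^2=\Theta_{jj}^2\Delta_j$. For a role with vertex $j$, freeze every coordinate other than $j$ and its active neighbors. Choose the frozen values $\xi$ so that $\mathbb E[\eta_j^2\mid\xi]\le\mathbb E\eta_j^2$. Different roles may use different values. Absorb the potentials between $j$ and the frozen coordinates into $\mu_j$, and normalize. This gives measures $\nu_0,\dots,\nu_{L-1}$ and $\nu_*$.

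Apply Lemma 1 with $\psi_i=\varphi_{v_iv_{i+1}}$, after reweighting $\nu_0$ by $\int\varphi_{v_0w}(\cdot,y)\,\nu_*(dy)$. Given the chain, draw independent variables $Y_i$, $i\in L\mathbb Z$, with laws proportional to $\varphi_{v_0w}(X_i,y)\,\nu_*(dy)$. In the resulting system, each variable has the conditional law that its role has under $\mathbb P$ at the frozen values.

Center all variables, and write $X=X_0$ and $Y=Y_0$. Set

$$a_i=\Theta_{v_iv_{i+1}},\quad a=\Theta_{v_0w},\quad d=\Theta_{ww},\quad d_i=\Theta_{v_iv_i}-\mathbb 1\{L\mid i\}\,a^2/d,$$

$$e_i=a_{i-1}X_{i-1}+d_iX_i+a_iX_{i+1},\qquad e_Y=dY+aX,\qquad \tilde e=e_0+(a/d)e_Y.$$

Let $\delta$ be the least number such that, for square integrable functions $H$ of the chain and $Y$,

$$\begin{aligned}|\mathbb E[e_iH]|&\le\delta\|H\|_2&&\text{if } i\ne0 \text{ and } H \text{ is free of } X_i,\\ |\mathbb E[e_YH]|&\le\delta\|H\|_2&&\text{if } H \text{ is free of } Y,\\ |\mathbb E[\tilde eH]|&\le\delta\|H\|_2&&\text{if } H \text{ is free of } X.\end{aligned} \tag{8}$$

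At a site $i\in L\mathbb Z$, the variable $e_i$ is the centered residual of $X_i$ minus $a/d$ times that of $Y_i$. The other variables in (8) are centered residuals themselves. Consequently, $\delta$ is at most $1+|a|/d$ times the largest $L^2$ norm, in the unrolled system, of the frozen functions $\eta_j$. In particular, $\delta=0$ when $\mathbb P$ is linear.

**Lemma 3 (Gaussian moments).** *Consider a sequence of such systems with $\delta\to0$. Suppose that the coefficients and the moments of each order are uniformly bounded. Suppose also that $|a_i|$, $|a|$, $d$ and $\mathbb E\operatorname{Var}(Y\mid X)$ are bounded away from zero, and that the chains mix at a common rate. Then $m_k=\mathbb EX^k$ satisfies*

$$m_{k+1}-k\,m_2\,m_{k-1}\to0\qquad(k\ge1).$$

*Proof.* Write $\approx$ when the difference tends to zero along the sequence. Let $F_k^+=Z_1\cdots Z_k$ be as in (2), and let $F_k^-$ be its mirror image in $X_{-1},X_{-2},\dots$. Put $F_0^\pm=1$. For fixed $k$, their coefficients are bounded. The proof of (2), using (8), gives

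$$\mathbb E[F_k^\pm H]\approx\mathbb E[X^kH]$$

whenever $H$ has bounded moments and is free of $X_{\pm1},X_{\pm2},\dots$.

*Step 1: one-sided regressions.* Put $u_i=\mathbb E[X_iX]$, $u_i'=\mathbb E[X_iX^k]$ and $q_i=a_i(u_iu'_{i+1}-u_{i+1}u'_i)$. For fixed $i\ge1$,

$$q_i-q_{i-1}=u_i\,\mathbb E[e_iX^k]-u_i'\,\mathbb E[e_iX]\approx0 .$$

By mixing, $q_n\to0$ as $n\to\infty$, uniformly along the sequence. Hence $q_0\approx0$. The same argument works on the left, and so

$$m_2\,\mathbb E[X_{\pm1}X^k]\approx\mathbb E[X_{\pm1}X]\,m_{k+1}. \tag{9}$$

*Step 2: transporting the variance.* Let $s=\mathbb E[e_YY]$, and let $F$ be $1$ or $F_k^-$. Expanding either residual in $\mathbb E[e_Y\tilde eF]$ and using (8) gives

$$a\,\mathbb E[e_YYF]\approx a\,\mathbb E[\tilde eXF].$$

Repeat this with the pairs $(\tilde e,e_1),(e_1,e_2),\dots$. We obtain $\mathbb E[e_YYF]\approx\mathbb E[e_nX_nF]$ for every fixed $n\ge1$. Thus $\operatorname{Cov}(e_YY,F_k^-)\approx\operatorname{Cov}(e_nX_n,F_k^-)$, and the right side is uniformly small for large $n$. Therefore

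$$\mathbb E[e_YYX^k]\approx s\,m_k. \tag{10}$$

Also $ds\approx\mathbb Ee_Y^2\ge d^2\,\mathbb E\operatorname{Var}(Y\mid X)$, so $s$ is eventually bounded away from zero.

*Step 3: the moment recursion.* Define

$$A_{b,c}=a_{-1}\mathbb E[X_{-1}F_b^-X^c],\qquad B_{b,c}=a_0\mathbb E[X^bX_1F_c^+].$$

The variable $\tilde Y=-dY/a$ is a function of $Y$ alone, and it equals $X-e_Y/a$. Apply the last line of (8) to $F_b^-F_c^+$ and to $F_b^-F_c^+\tilde Y$. Using the second line of (8), the identity $(a/d)e_Y\tilde Y=-e_YY$, and (10), we get

$$A_{b,c}+B_{b,c}+d_0m_{b+c+1}\approx0, \tag{11}$$

$$A_{b,c+1}+B_{b+1,c}+d_0m_{b+c+2}\approx s\,m_{b+c}.$$

Subtracting (11) at $(b+1,c)$ from the last relation yields

$$A_{b,c+1}-A_{b+1,c}\approx s\,m_{b+c}. \tag{12}$$

Sum (12) over $b+c=k-1$, and add (11) at $(k,0)$. This gives

$$\mathbb E[e_0X^k]=A_{0,k}+B_{k,0}+d_0m_{k+1}\approx k\,s\,m_{k-1}.$$

By (9) and the case $k=1$, we also have $m_2\mathbb E[e_0X^k]\approx\mathbb E[e_0X]\,m_{k+1}\approx s\,m_{k+1}$. Comparing the two relations and dividing by $s$ proves the lemma. ∎

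**One potential is Gaussian.** Let $\mathbb P$ be linear, and choose the configuration inside $C$. Apply Lemma 3 to a constant sequence, so that all its relations are equalities. Then $X$ has normal moments and is normal. In particular, polynomials are dense in $L^2$ of its law.

Put $U_b=a_{-1}\mathbb E[X_{-1}F_b^-\mid X]$. Equations (9) and (12) give $U_0=\kappa X$ for a constant $\kappa$, and $U_{b+1}=XU_b-sX^b$. Hence

$$U_b=\kappa X^{b+1}-bsX^{b-1}.$$

By (8), $\mathbb E[e_0F_b^-\mid X_1]=0$. The Markov property and the mirror image of (2) turn this into

$$\mathbb E\big[(\kappa'X+a_0X_1)X^b-bsX^{b-1}\,\big|\,X_1\big]=0,\qquad \kappa'=\kappa+d_0 .$$

The case $b=0$ shows that $\kappa'\ne0$. The case $b=1$ shows that the conditional variance is $s/\kappa'$, which is therefore positive. The full recursion identifies the law of $X$ given $X_1$ as $N(-a_0X_1/\kappa',\,s/\kappa')$.

Call an ordered pair $(j,k)$ *Gaussian* if $\mu_j$ is equivalent to Lebesgue measure and, almost everywhere,

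$$\varphi_{jk}(x,y)=g(x)\tilde g(y)e^{\theta xy} \tag{13}$$

with $\theta\ne0$. The density of $(X_0,X_1)$ in Lemma 1 is $\varphi_{v_0v_1}$ times positive functions of one variable. Thus $(v_0,v_1)$ is Gaussian.

**Propagation.** Let $(j,k)$ be Gaussian. For almost every value of the remaining coordinates, consider the measure

$$\tilde g(y)\prod_{l\ne j,k}\varphi_{kl}(y,x_l)\,\mu_k(dy).$$

Its Laplace transform is finite at $\theta x_j$ for Lebesgue-almost every $x_j$, and hence everywhere. The logarithmic derivative at that point is $\mathbb E[x_k\mid x_{-k}]$, which is affine in $x_j$. The measure is therefore a multiple of a normal law with variance $\sigma_k^2=\beta_{kj}/\theta$. This variance is positive because $\mu_k$ is nondegenerate.

It follows that $x_k$ given $x_{-k}$ is normal with constant variance, and that $\mu_k$ is equivalent to Lebesgue measure. Compare this conditional density with $\prod_l\varphi_{kl}$, fixing all but two coordinates at typical values. Every $\varphi_{kl}$ then has the form (13), with $\theta=\beta_{kl}/\sigma_k^2$. In particular, $(k,l)$ is Gaussian for every neighbor $l$ of $k$ in $G_\beta$.

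By connectedness, these conclusions hold for all $k\in C$. The potentials from $C$ to its complement have $\theta=0$, which gives independence. The Lebesgue density of $x_C$ is the exponential of a quadratic form times functions of single coordinates. Normality of the conditional laws forces the logarithms of those functions to be quadratic. Hence $x_C$ is Gaussian. ∎

### A.5 Proofs of Theorem 3 and Corollary 1

Suppose that no $c_0$ exists. Then there is a sequence of models of width $M$, each containing a cycle with an extra edge in its strong graph, such that the largest $\Delta_j$ on that configuration tends to zero. Both $p$ and $L$ may vary. Unroll each configuration as in Section A.4. We verify the hypotheses of Lemma 3.

Every one-site conditional density relative to $\mu_j$ is at least $e^{-2M}$. Every conditional variance is therefore at least $e^{-2M}/M$, in both the original and the unrolled system. Since $1/\Theta_{jj}$ is the residual variance of the best affine predictor,

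$$1\le\Theta_{jj}\le Me^{2M},\qquad |\Theta_{jk}|\le Me^{2M}.$$

Moreover, $|\Theta_{jk}|\ge\underline\beta$ on strong edges. The centered variables are bounded by 2, and Lemma 1 gives a common mixing rate.

Given the frozen values of a role, at most four coordinates remain. Their conditional density relative to the product of the $\mu_j$ is at least $e^{-8M}$. Hence the integral of the frozen $\eta_j^2$ against that product measure is at most $e^{8M}\Theta_{jj}^2\Delta_j$. In the unrolled system, the neighbors of a site have a joint density relative to the same measures that is bounded in terms of $M$ alone. This follows from Lemma 1, since each reweighting of a $\mu_j$ has density at most $e^{2M}$. Thus $\delta\le C(M)\max_j\Delta_j^{1/2}\to0$, where the maximum runs over the configuration.

Along a subsequence, $m_2\to\sigma^2>0$. Lemma 3 gives $m_{2k}\to(2k-1)!!\,\sigma^{2k}$ for every $k$. For large $k$ this contradicts $m_{2k}\le4^k$, which proves Theorem 3.

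For Corollary 1, fix $z$ and delete the nodes with $\Delta_j(z)\ge c_0$. At most $p$ strong edges remain, and each deletion removes at most $D(z)$ edges. At least $(e(z)-p)_+/D(z)$ nodes were therefore deleted. The conditional excess risk of any coefficient array is at least $p^{-1}\sum_j\Delta_j(z)$. Integrating over $z$ completes the proof. ∎

### A.6 The Projection Used in Section A.3

**Lemma 4.** *For every $A\subseteq V$, there is a map $Q_A$ with the four properties listed in Step 1 of Section A.3.*

*Proof.* We use Boolean sums of projections, as in blending interpolation (Gordon, 1971). Write $D+j$ for $D\cup\{j\}$.

Given $g$, we construct polynomials $F_D$, free of $x_D$, by downward induction on $D\subseteq A$. Start with $F_A=E_Ag$. For $j\in A\setminus D$, we require

$$E_j[hF_D]=\Gamma_{D+j}[h]\,F_{D+j} \tag{14}$$

for every polynomial $h$ that is free of $x_D$ and has degree at most $2^{|D|}$ in $x_j$.

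Fix $D\ne A$, and put $B=A\setminus D$ and $N=2^{|D|}$. For $j\in B$, define

$$\Pi_jh=\sum_{a\le N}P_a(x_j)\,E_j[P_a(x_j)h],\qquad J_j=F_{D+j}\sum_{a\le N}P_a(x_j)\,\Gamma_{D+j}[P_a(x_j)].$$

The $\Pi_j$ are commuting projections, $\Pi_jJ_j=J_j$, and (14) is equivalent to $\Pi_jF_D=J_j$.

For distinct $j,k\in B$ and $a,b\le N$, the polynomial $P_b(x_k)\Gamma_{D+j}[P_a(x_j)]$ has degree at most $2N=2^{|D+j|}$. The induction hypothesis at $D+j$ and the tower property give

$$\Pi_kJ_j=F_{D+j+k}\sum_{a,b\le N}P_a(x_j)P_b(x_k)\,\Gamma_{D+j+k}[P_a(x_j)P_b(x_k)].$$

The right side is symmetric in $j$ and $k$, so $\Pi_kJ_j=\Pi_jJ_k$. Now set

$$F_D=\sum_{j\in B}\ \prod_{i\in B,\ i<j}(1-\Pi_i)\,J_j+\prod_{i\in B}(1-\Pi_i)\,E_Dg . \tag{15}$$

For $k\in B$, telescoping yields

$$\Pi_kF_D=\sum_{j\in B}\ \prod_{i\in B,\ i<j}(1-\Pi_i)\,\Pi_jJ_k=\Big(1-\prod_{i\in B}(1-\Pi_i)\Big)J_k=J_k .$$

This proves (14) and completes the induction.

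Define $Q_Ag=F_\emptyset$. Taking $h=1$ in (14) gives $E_DF_\emptyset=F_D$, and then (14) gives (3). Thus $Q_Ag\in\mathcal S_A$.

If $g\in\mathcal S_A$, downward induction gives $J_j=\Pi_jE_Dg$, so (15) telescopes to $F_D=E_Dg$. Hence $Q_Ag=g$.

Every operation in the construction is linear over the polynomials free of $x_A$. Each introduces only variables in $A$ or adjacent to it, raises degrees by a bounded amount, and depends continuously on $\Omega$. Finally, at $\Omega=I$ the constant $1$ belongs to $\mathcal S_A$, because $\nu$ has the required normal moments. Therefore $Q_A1=1$ there. ∎
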